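\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm,geometry,hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Exponential stabilization of connected string networks by one damper and suitably rough coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which finite connected networks of vibrating strings with at least one vertex damper admit densities and tensions for which the energy decays exponentially, static stress states being factored out. Let $d$ be the number of independent cycles plus the number of fixed ends. If $d\ge2$, no coefficients of class $C^\alpha$ with $\alpha>1/2$ give exponential decay. Our main result is that this obstruction disappears at $\alpha=1/2$. On every such network, any positive $C^1$ coefficients can be changed arbitrarily little in the $C^{1/2}$ norm so that a single damper, at any prescribed vertex that is not fixed, gives exponential decay. If $d\le1$, a change that is small in $C^1$ suffices. The rough coefficients are built from the Rudin--Shapiro sequence.
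\end{abstract}

\section{Introduction}

A network of vibrating strings is a basic example of a distributed port-Hamiltonian (pH) system \cite{JZ}. On each edge $e$ of a graph one has
\begin{equation}\label{pH}
\frac{\partial}{\partial t}x_e(t,\zeta)=\begin{pmatrix}0&1\\1&0\end{pmatrix}\frac{\partial}{\partial\zeta}\bigl(\bm H_e(\zeta)x_e(t,\zeta)\bigr),\qquad
\bm H_e=\begin{pmatrix}1/\rho_e&0\\0&T_e\end{pmatrix},
\end{equation}
for $\zeta\in[a,b]$, where $\rho_e$ is the density and $T_e$ the tension. The strings are joined at the vertices, some ends are fixed, and some vertices carry a damper. The central question is when the dampers make the energy decay exponentially.

The standard sufficient condition for pH systems \cite{JZ,VZGM} fails already for small networks. Gernandt and Roschkowski \cite{GR} replaced it by a time-integrated boundary inequality, which is necessary and sufficient for $C^1$ coefficients. They verified it for a tree of four inhomogeneous strings with one fixed end and two dampers, and proposed to treat more complicated networks. Characterizations in the frequency domain are due to Trostorff and Waurick \cite{TW} and, for all bounded and coercive Hamiltonian densities, to Kuettler and Waurick \cite{KW}. These criteria test one given system. They do not say which graphs can carry a stable one.

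For homogeneous strings there is a well-known topological obstruction, usually stated for the closely related problem of exact controllability. A tree whose uncontrolled ends are fixed is exactly controllable from the boundary if and only if at most one end is uncontrolled \cite{Schmidt,DZ}, see also \cite{AI,LLS}. For general graphs with fixed ends and interior control, Ammari, Duca, Joly and Le Balc'h \cite{ADJL} proved that it is necessary and sufficient that the control region meets every cycle and every path between two ends. Low regularity of the coefficients is known as a further obstacle. Bounded variation is harmless \cite{Schmid}, but a H\"older continuous density can destroy the observability of a single string \cite{CZ}.

We show that low regularity can also remove the topological obstruction completely, and we find the H\"older exponent at which this happens. Consider a finite connected network with a damper at a prescribed vertex, and let $d$ be the number of independent cycles plus the number of fixed ends. Exponential stability is understood on the orthogonal complement of the static stress states, which is the usual energy space of the wave equation. We prove that
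\begin{itemize}
\item[\rm (i)] for every $d$, any positive $C^1$ coefficients can be changed arbitrarily little in $C^{1/2}$ so that this one damper makes the network exponentially stable;
\item[\rm (ii)] for $d\le1$, the change can be taken small in $C^k$ if the given coefficients are $C^k$, $k\geq 1$;
\item[\rm (iii)] for $d\ge2$, no coefficients in $C^\alpha$ with $\alpha>1/2$ give exponential stability, even if every vertex other than the fixed ends is damped.
\end{itemize}

The mechanism is the following. Above the exponent $1/2$ there are arbitrarily high frequencies at which no string reflects appreciably and all strings resonate together. For $d\ge2$ this produces modes that the dampers hardly see. We construct a $C^{1/2}$ string that reflects a fixed small amount at \emph{every} resonance. The signs of the reflections follow the Rudin--Shapiro sequence \cite{Rudin}, and this makes first order perturbation theory valid uniformly in the frequency. To prove the uniformity we use an idea from rough path theory \cite{Lyons}: below the exponent needed for Young integration, control of a second iterated integral suffices. We also use transversality arguments of the kind developed for generic eigenfunctions in \cite{Uhlenbeck}, see \cite{BL} for graphs.

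Section~\ref{sec:prelim} introduces the model and reduces stability to a condition on transfer matrices. Section~\ref{sec:strings} treats a single string at high frequencies, and Section~\ref{sec:silent} studies the modes that a damper does not see. The main theorem is proved in Section~\ref{sec:main}. Section~\ref{sec:examples} gives two explicit examples, and Section~\ref{sec:conclusion} concludes.

\section{Notations and preliminaries}\label{sec:prelim}

Let $\Gamma$ be a graph with $V$ vertices and edges $e=1,\dots,E$, each a copy of $[a,b]$. Loops and multiple edges are allowed. We write $\bm H_ex_e=(v_e,f_e)$ for velocity and force. Some vertices of degree one are \emph{fixed ends}, where $v_e=0$. At every other vertex $\nu$, all incident edge ends have a common velocity $v(\nu)$ and
\begin{equation}\label{vertex}
\sum_{\text{ends at }\nu}\pm f_e=-\sigma_\nu v(\nu).
\end{equation}
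Here and below, the sign is $+$ for an end $b$ and $-$ for an end $a$. Free ends are the vertices of degree one with $\sigma_\nu=0$. We put
\[
d=(E-V+1)+\#\{\text{fixed ends}\}.
\]

\begin{assumption}\label{ass}
The network has the following properties.
\begin{itemize}
\item[\rm (a)] $\Gamma$ is finite and connected, and $E\ge1$.
\item[\rm (b)] All $\sigma_\nu$ are nonnegative, and $\sigma_o>0$ for a distinguished vertex $o$ that is not a fixed end.
\item[\rm (c)] The functions $\rho_e,T_e$ are continuous and positive on $[a,b]$.
\end{itemize}
\end{assumption}

Let $\mathcal X=L^2([a,b],\CC^{2E})$ with $\|x\|^2=\frac12\sum_e\int_a^bx_e^*\bm H_ex_e\dd\zeta$. The operator $\bm A$ associated with \eqref{pH} and the vertex conditions satisfies
\begin{equation}\label{balance}
2\re\langle\bm Ax,x\rangle=-\sum_\nu\sigma_\nu|v(\nu)|^2.
\end{equation}
It has compact resolvent and generates a contraction semigroup $(\bm T(t))_{t\ge0}$, see \cite[Theorem~7.2.4]{JZ}. Its kernel consists of the static stress states, for which $v=0$ and the $f_e$ are constants that balance at all vertices other than the fixed ends. No damper acts on these. The space $\mathcal X_0=(\ker\bm A)^\perp$ is invariant, because $\ker\bm A=\ker\bm A^*$. It consists of the states whose strain is the derivative of a continuous displacement on $\Gamma$ vanishing at the fixed ends. We call the network \emph{exponentially stable} if there are $C,\gamma>0$ with
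\[
\|\bm T(t)x\|\le C\ee^{-\gamma t}\|x\|,\qquad x\in\mathcal X_0,\ t\ge0 .
\]

\paragraph{Transfer matrices.}
On each edge we use the travel time $s=\int_a^\zeta\sqrt{\rho/T}\in[0,\tau]$ as variable, omitting the index $e$ when possible. Put
\[
Z=\sqrt{\rho T},\qquad\varphi=\tfrac12\log Z,\qquad D=\diag(\ee^{\varphi},\ee^{-\varphi}),\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
\]
A solution of \eqref{pH} with $\bm Hx=\ee^{\ii\omega t}(v,\ii g)$ corresponds to a solution $u=(v,g)$ of
\begin{equation}\label{ode}
u'=\omega JD^2u,\qquad\text{that is,}\qquad v'=-\omega g/Z,\quad g'=\omega Zv .
\end{equation}
Let $\Phi_e(\omega,s)\in SL_2(\R)$ be its fundamental matrix, and let $\Phi(\omega)=(\Phi_e(\omega,\tau_e))_e$. We define $U$ by
\begin{equation}\label{defU}
\Phi_e(\omega,s)=D_e(s)^{-1}\ee^{\omega sJ}U_e(\omega,s)D_e(0).
\end{equation}
For fixed $\omega$, the matrices $\Phi_e$ and $U_e$ depend continuously on $\varphi_e$ in the uniform norm.

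We identify $\R^2$ with $\CC$, so that $J$ is multiplication by $\ii$, and write $N(c)$ for the real-linear map $z\mapsto c\bar z$. For $z\ne0$, the vector $N(c)z$ runs through $\R^2$ as $c$ runs through $\CC$. If $\varphi$ is $C^1$ and $u$ is a real solution of \eqref{ode}, then $\psi=Du$ and $U$ satisfy
\begin{equation}\label{eqU}
\psi'=\ii\omega\psi+\varphi'\bar\psi,\qquad
U'=N(q_\omega)U,\qquad q_\omega(s)=\ee^{-2\ii\omega s}\varphi'(s).
\end{equation}

\paragraph{Silent solutions.}
Let $\Phi\in SL_2(\R)^E$ be arbitrary. A vector $u=(u_e)\in(\R^2)^E$ assigns the value $(v,g)=u_e$ to the end $a$ of the edge $e$, and the value $\Phi_eu_e$ to its end $b$. Its \emph{support} is $\{e:u_e\ne0\}$. We say that $u$ is \emph{balanced} at a vertex if $\sum\pm g=0$ there.

Let $\mathcal S(\Phi)$ be the space of all $u$ for which $v$ vanishes at the fixed ends, $v$ has a single value at every other vertex, and $u$ is balanced at every vertex other than $o$ and the fixed ends. An element of $\mathcal S(\Phi)$ is \emph{silent} if, in addition, $v(o)=0$ and it is balanced at $o$. The silent solutions form a subspace $\mathcal K(\Phi)$, and the set
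\[
\mathcal B=\{\Phi\in SL_2(\R)^E:\mathcal K(\Phi)\ne\{0\}\}
\]
is closed. We shall use the Green identity
\begin{equation}\label{green}
\sum_ew_e^\top J\bigl(\Phi_e^{-1}\tilde\Phi_e-1\bigr)u_e=0,\qquad w\in\mathcal S(\Phi),\ u\in\mathcal K(\tilde\Phi).
\end{equation}
Indeed, $J\Phi_e^{-1}=\Phi_e^\top J$, so the left-hand side is the sum of $\pm(g^wv^u-v^wg^u)$ over all edge ends. The terms belonging to each vertex add up to zero.

The following variant of the criterion in \cite{TW} allows for a kernel.

\begin{proposition}\label{criterion}
Let Assumption~\ref{ass} hold and let all $\Phi_e(\omega,s)$ be bounded uniformly in $\omega>0$ and $s$. Suppose that $\mathcal B$ contains neither a value $\Phi(\omega)$ with $\omega>0$ nor an accumulation point of $\Phi(\omega)$ as $\omega\to\infty$. Then the network is exponentially stable.
\end{proposition}
\begin{proof}
By the Gearhart--Pr\"uss theorem \cite{EN}, it suffices to show that the resolvent of $\bm A|_{\mathcal X_0}$ exists and is bounded on $\ii\R$. By conjugation we need only consider $\omega\ge0$, and $0$ is not an eigenvalue on $\mathcal X_0$. If $\bm Ax=\ii\omega x$ with $\omega>0$, then $v$ vanishes at all dampers by \eqref{balance}. The real and imaginary parts of $(u_e(0))_e$, where $u=(v,-\ii f)$, are then silent for $\Phi(\omega)$. Hence $x=0$.

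Now suppose that $\|x_n\|=1$, $\omega_n\to\infty$ and $(\ii\omega_n-\bm A)x_n\to0$. By \eqref{balance}, the velocities at the dampers tend to zero. The matrices $\Phi_e(\omega,s)$ and their inverses are bounded, so variation of constants gives $u_{n,e}(s)=\Phi_e(\omega_n,s)u_{n,e}(0)+o(1)$ uniformly in $s$. Thus $(u_{n,e}(0))_e$ is bounded and bounded away from zero. Along a subsequence we obtain a nonzero silent solution for an accumulation point of $\Phi(\omega)$, a contradiction.
\end{proof}

\section{Single strings at high frequencies}\label{sec:strings}

We first consider strings that are more regular than $C^{1/2}$.

\begin{proposition}\label{smooth}
\begin{itemize}
\item[\rm (a)] If $\varphi\in C^1$, then $U$ is bounded and $U(\omega,\cdot)\to1$ uniformly as $\omega\to\infty$.
\item[\rm (b)] If $\varphi_1,\dots,\varphi_E\in C^\alpha$ with $\alpha>1/2$, then there are $\omega_n\to\infty$ such that $\ee^{\ii\omega_n\tau_e}\to1$ and $U_e(\omega_n,\cdot)\to1$ uniformly for every $e$.
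\end{itemize}
\end{proposition}
\begin{proof}
(a) Boundedness follows from \eqref{eqU} and Gronwall's lemma. By the Riemann--Lebesgue lemma, $X(s)=\int_0^sq_\omega$ tends to zero uniformly. Integration by parts gives $U-1=N(X)U-\int_0^sN(X)N(q_\omega)U$, which proves the claim.

(b) Fix $\frac12<\mu<\min\{\alpha,1\}$ and extend $\varphi$ to a compactly supported $C^\alpha$ function. Then $\varphi\in H^\mu(\R)$, and $q_\omega\in H^{\mu-1}(\R)$ is defined as a distribution. Functions in $H^\mu$ are multipliers of $H^{\mu-1}$, and integration maps $H^{\mu-1}(0,\tau)$ into $H^\mu(0,\tau)\subset C[0,\tau]$. For smooth $\varphi$ we therefore have
\[
\|U-1\|_{H^\mu(0,\tau)}\le C\|q_\omega\|_{H^{\mu-1}(\R)}\|U\|_{H^\mu(0,\tau)} .
\]
Hence $\|U-1\|_\infty\le C\|q_\omega\|_{H^{\mu-1}}$ whenever the right-hand side is small. By mollification this also holds for the given $\varphi$. Since $-1<2\mu-2<0$, we have for $\Lambda\ge1$
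\[
\frac1\Lambda\int_0^\Lambda\|q_\omega\|_{H^{\mu-1}}^2\dd\omega\le C\int_\R|\widehat{\varphi'}(\xi)|^2(\Lambda+|\xi|)^{2\mu-2}\dd\xi .
\]
This tends to zero as $\Lambda\to\infty$ by dominated convergence. So for every $\delta>0$, the set of $\omega>0$ with $\max_e\|U_e(\omega,\cdot)-1\|_\infty\ge\delta$ has density zero. By almost periodicity, the set where $\max_e|\ee^{\ii\omega\tau_e}-1|<\delta$ has positive lower density. The assertion follows.
\end{proof}

We now construct a $C^{1/2}$ string for which (b) fails. The Rudin--Shapiro sequence is defined by
\[
r_k=(-1)^{\sum_ik_ik_{i+1}},\qquad k=\sum_{i\ge0}k_i2^i,\quad k_i\in\{0,1\}.
\]
The first estimate below is classical \cite{Rudin}. Correlation estimates like the second one go back to \cite{MS}.

\begin{lemma}\label{RS}
There is a constant $C$ such that, for every finite nonempty interval $I$ of nonnegative integers, every $s\in\R$ and every integer $m\ge1$,
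\[
\Bigl|\sum_{k\in I}r_k\ee^{2\pi\ii ks}\Bigr|\le C|I|^{1/2},\qquad
\Bigl|\sum_{k\in I}r_kr_{k+m}\Bigr|\le m(3+2\log_2|I|).
\]
\end{lemma}
\begin{proof}
On a dyadic interval of length $2^n$, the first sum is, up to a unimodular factor, one of the two Rudin--Shapiro polynomials of that length. Their squared moduli add up to $2^{n+1}$ \cite{Rudin}. Since $I$ is a disjoint union of dyadic intervals with at most two of each length, the first estimate follows.

Let $i(k)$ be the highest binary position in which $k$ and $k+m$ differ, and let $k'$ arise from $k$ by flipping the digit in position $i(k)+1$. Then $k'+m$ arises from $k+m$ by the same flip. So $i(k')=i(k)$, the map $k\mapsto k'$ is an involution, and $r_{k'}r_{k'+m}=-r_kr_{k+m}$. It remains to count the $k\in I$ with $k'\notin I$.

If $i(k)=i$, then $(k,k+m]$ contains an odd multiple of $2^i$. This happens for at most $m$ out of $2^{i+1}$ consecutive values of $k$. As $|k'-k|=2^{i+1}$, each $i$ with $2^i\le|I|$ contributes at most $2m$ such $k$. If $2^{i(k)}>|I|$, then $(k,k+m]$ contains a multiple of the least power of two exceeding $|I|$. This happens for at most $m$ elements of $I$.
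\end{proof}

For $Y\in\CC$ put $c_k=r_kY$ and $c_{-k}=\bar c_k$ for $k\ge1$, and $c_0=0$. Define
\begin{equation}\label{defW}
W_Y(s)=\lim_{M\to\infty}W_Y^M(s),\qquad W_Y^M(s)=\sum_{0<|k|\le M}c_k\frac{\ee^{2\pi\ii ks}-1}{2\pi\ii k},\qquad 0\le s\le1 .
\end{equation}
The limit is uniform by Lemma~\ref{RS} and summation by parts. The function $W_Y$ is real and vanishes at $0$ and $1$.

\begin{proposition}\label{rough}
There are constants $C,\varepsilon_0>0$ such that, for $|Y|\le\varepsilon_0$, the string with $\tau=1$ and $\varphi=W_Y$ has the following properties.
\begin{itemize}
\item[\rm (a)] $\|W_Y\|_{C^{1/2}}\le C|Y|$.
\item[\rm (b)] $\|U(\omega,s)-1\|\le C|Y|$ for all $\omega\in\R$ and $s\in[0,1]$.
\item[\rm (c)] For all integers $k\ge1$ and all $\delta\in\R$,
\[
\|U(k\pi+\delta,1)-1-r_kN(Y)\|\le C|Y|\,(|Y|+|\delta|).
\]
\end{itemize}
\end{proposition}
\begin{proof}
Fix $\omega$, let $k_*$ be an integer nearest to $\omega/\pi$, and let $M\ge2|k_*|+2$. We work with $\varphi=W_Y^M$ and obtain constants that are independent of $\omega$ and $M$. The assertions then follow as $M\to\infty$. We have
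\[
q(s):=q_\omega(s)=\sum_lb_l\ee^{2\pi\ii\lambda_ls},\qquad\lambda_l=l+k_*-\omega/\pi,\qquad|\lambda_l-l|\le\tfrac12,
\]
where $b_l=c_{k_*+l}$ if $|k_*+l|\le M$ and $b_l=0$ otherwise. For $0\le s<t\le1$ put
\[
\eta=t-s,\qquad X_{s,t}=\int_s^tq(y)\dd y,\qquad\mathbb X_{s,t}=\int_s^tq(y)\overline{X_{s,y}}\dd y .
\]
The main point is to show that
\begin{equation}\label{levels}
|X_{s,t}|\le C|Y|\eta^{1/2},\qquad|\mathbb X_{s,t}|\le C|Y|^2\eta^{4/5}.
\end{equation}
By homogeneity we may take $|Y|=1$ in the proof of \eqref{levels}. Splitting sums according to the signs of the indices of the $c_k$, we get from Lemma~\ref{RS}
\begin{equation}\label{bl}
\Bigl|\sum_{l\in I}b_l\ee^{2\pi\ii\lambda_ly}\Bigr|\le C|I|^{1/2},\qquad
\Bigl|\sum_{l\in I}b_{l+m}\bar b_l\Bigr|\le C|m|\log(2|I|)
\end{equation}
for all finite nonempty intervals $I\subset\ZZ$ and all $m\ne0$. In the second sum, the at most $|m|+1$ terms whose two indices are not of the same strict sign are estimated trivially.

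\emph{Step 1: the first integral.}
Let $K=\lfloor1/\eta\rfloor$ and, for $j\geq0$, let $K_j=2^jK$ and $\Lambda_j=\{l:K_j<|l|\le2K_j\}$. Write $q=q_{\rm lo}+P'$, where $q_{\rm lo}$ contains the terms with $|l|\le K$ and
\[
P=\sum_{j\ge0}P_j,\qquad P_j(y)=\sum_{l\in\Lambda_j}\frac{b_l}{2\pi\ii\lambda_l}\ee^{2\pi\ii\lambda_ly}.
\]
By \eqref{bl} and summation by parts,
\begin{equation}\label{blocks}
|q_{\rm lo}|\le C\eta^{-1/2},\qquad|P_j'|\le CK_j^{1/2},\qquad|P_j|\le CK_j^{-1/2}.
\end{equation}
In particular $\sum_j|P_j|\le C\eta^{1/2}$. For $y\in[s,t]$ we have $X_{s,y}=Q(y)+P(y)$ with $Q(y)=\int_s^yq_{\rm lo}-P(s)$, and $|Q|\le C\eta^{1/2}$. This proves the first estimate in \eqref{levels}. For $\omega=0$ it gives (a).

\emph{Step 2: the second integral.}
Integration by parts and \eqref{blocks} yield
\[
\mathbb X_{s,t}=\int_s^tq_{\rm lo}(\bar Q+\bar P)+[P\bar Q]_s^t-\int_s^tP\bar q_{\rm lo}+\int_s^tP'\bar P=\sum_{i,j}\int_s^tP_i'\bar P_j+O(\eta).
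\]
For $i>j$ we use $\int_s^tP_i'\bar P_j=[P_i\bar P_j]_s^t-\overline{\int_s^tP_j'\bar P_i}$. The boundary terms add up to $O(\eta)$. It is therefore enough to consider $G_{ij}=P_i'\bar P_j$ with $i\le j$. This function has period one, satisfies $|G_{ij}|\le C2^{-(j-i)/2}$, and has the Fourier coefficients
\[
\hat G_{ij}(m)=\frac{\ii}{2\pi}\sum_{l\in\Lambda_j,\ l+m\in\Lambda_i}\frac{b_{l+m}\bar b_l}{\lambda_l}.
\]
The sum runs over at most four intervals. For $m\ne0$, summation by parts and \eqref{bl} give $|\hat G_{ij}(m)|\le C|m|\log(2K_j)/K_j$. We use this bound for $|m|\le K_j^{1/2}$, and the Cauchy--Schwarz inequality together with Parseval's identity for the other $m$. This gives
\[
\Bigl|\int_s^t\bigl(G_{ij}-\hat G_{ij}(0)\bigr)\Bigr|\le\sum_{m\ne0}\frac{|\hat G_{ij}(m)|}{|m|}\le CK_j^{-1/4}.
\]
The left-hand side is also at most $C\eta2^{-(j-i)/2}$. A weighted geometric mean of the two bounds is at most $C\eta^{4/5}2^{-2(j-i)/5}2^{-j/20}$, and the sum of this over $i\le j$ is $O(\eta^{4/5})$.

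It remains to treat the mean values. They vanish for $i<j$, and
\[
\sum_j\hat G_{jj}(0)=\frac{\ii}{2\pi}\sum_{|l|>K}\frac{|b_l|^2}{\lambda_l}.
\]
Here $|b_l|=1$ for $-M-k_*\le l\le M-k_*$, except for $l=-k_*$. Restoring the exceptional term changes the sum by at most $1$. For $|l|\le M-|k_*|$ we pair $l$ with $-l$ and use $\lambda_l^{-1}+\lambda_{-l}^{-1}=O(l^{-2})$. At most $2|k_*|$ terms remain, and they have $|\lambda_l|\ge|k_*|$. So the sum is bounded, the mean values contribute $O(\eta)$, and \eqref{levels} is proved.

\emph{Step 3: the remainder.}
Let $U_{t,s}=U(\omega,t)U(\omega,s)^{-1}$. Since $N(c)N(c')$ is multiplication by $c\,\overline{c'}$, the Peano--Baker series of $U_{t,s}$ starts with $1+N(X_{s,t})+\mathbb X_{s,t}$. Put
\[
\Delta(\eta)=\sup_{t-s=\eta}\|U_{t,s}-1-N(X_{s,t})-\mathbb X_{s,t}\| .
\]
We may assume $Y\neq0$. By \eqref{levels} there is an absolute constant $C_1$ such that $|X_{s,t}|\le\kappa$ and $|\mathbb X_{s,t}|\le\kappa^2$, where $\kappa=\kappa(\eta)=C_1|Y|\eta^{2/5}$. Multiply the expansions for two adjacent intervals of length $\eta$. The terms of order at most two reproduce those for the union, so
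\[
\Delta(2\eta)\le2\kappa^3+\kappa^4+2(1+\kappa+\kappa^2)\Delta(\eta)+\Delta(\eta)^2 .
\]
If $\varepsilon_0$ is small and $\Delta(\eta)\le16\kappa(\eta)^3$, it follows that
\[
\Delta(2\eta)\le36\kappa(\eta)^3\le16\cdot2^{6/5}\kappa(\eta)^3=16\kappa(2\eta)^3 .
\]
As $q$ is smooth, $\Delta(\eta)=O(\eta^3)$, so the hypothesis holds for all sufficiently small $\eta$. By repeated doubling it holds for all $\eta\le1$. Consequently
\[
\|U(\omega,s)-1-N(X_{0,s})\|\le C|Y|^2,
\]
which together with \eqref{levels} proves (b).

For $\omega=k\pi$ we have $X_{0,1}=c_k=r_kY$. The corresponding quantity for $\omega=k\pi+\delta$ is $\int_0^1\ee^{-2\ii\delta y}q_{k\pi}(y)\dd y$. By integration by parts and \eqref{levels}, it differs from $r_kY$ by at most $C|Y||\delta|$. This proves (c).
\end{proof}

\section{Silent solutions of networks}\label{sec:silent}

We use the following elementary fact twice. Let $G(p,y)\in\R^m$ be smooth, where $p$ ranges over an open subset of $\R^n$ and $y$ over a manifold of dimension less than $m$. If $\partial_pG$ is onto everywhere, then $G(p,\cdot)$ has no zero for almost every $p$. Indeed, $G^{-1}(0)$ is a manifold of dimension less than $n$, so its projection to $\R^n$ is a null set.

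\begin{lemma}\label{count}
Let $\Phi(p,\theta)\in SL_2(\R)^E$ be smooth on a product of open subsets of $\R^n$ and $\R$. Suppose that the derivative of $p\mapsto(\Phi_e(p,\theta)u_e)_e$ is onto at every $(p,\theta)$ whenever all $u_e$ are nonzero. Then, for almost every $p$, we have $\Phi(p,\theta)\notin\mathcal B$ for all $\theta$.
\end{lemma}
\begin{proof}
Fix a nonempty set $F$ of edges. Let $\mathcal L_F$ be the space of end values $(u_e^a,u_e^b)_{e\in F}$ which, extended by zero, satisfy the vertex conditions of a silent solution. A vertex at which $k\ge1$ ends of edges in $F$ meet contributes $k$ dimensions to $\mathcal L_F$. It contributes only $k-1$ if it is $o$ or meets an edge outside $F$, since then $v=0$ is imposed in addition to the balance. As $\Gamma$ is connected, there is such a vertex. Hence $\dim\mathcal L_F\le2|F|-1$.

A silent solution with support $F$ gives a zero of $G=(u_e^b-\Phi_e(p,\theta)u_e^a)_{e\in F}\in\R^{2|F|}$, where $u$ lies in the unit sphere of $\mathcal L_F$ and all $u_e^a\ne0$. The pairs $(\theta,u)$ form a manifold of dimension at most $2|F|-1$, so the fact above applies.
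\end{proof}

The first consequence is that undamped eigenmodes can always be removed by a smooth perturbation.

\begin{lemma}\label{low}
Let each $\varphi_e$ be continuous, and of class $C^1$ on a nondegenerate closed interval $I_e\subset(0,\tau_e)$. Then there are smooth functions $p_e$ supported in $I_e$, arbitrarily small in $C^\infty$, such that the transfer matrices for $\varphi_e+p_e$ satisfy $\Phi(\omega)\notin\mathcal B$ for all $\omega>0$.
\end{lemma}
\begin{proof}
In the Fr\'echet space of all such $p=(p_e)$, the condition that $\Phi(\omega)\notin\mathcal B$ for $\omega\in[1/n,n]$ is open. By Baire's theorem it suffices to show that it is dense. Absorbing a given $p$ into $\varphi$, we may work near $p=0$. We may also assume that no $\varphi_e'$ is constant on $I_e$, since this is a dense condition.

Let $\omega>0$ and let $u,w$ be nonzero real solutions of \eqref{ode} on one edge. Put $\psi=Du$ and $\tilde\psi=Dw$. By variation of constants, the derivative $\dot u$ of $u(\tau)$ in the direction $p$, with $u(0)$ kept fixed, satisfies
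\[
w(\tau)^\top J\dot u=-2\omega\int_Ip\,\re(\psi\tilde\psi)\dd s .
\]
Suppose that this vanishes for all $p$. Then $\psi\tilde\psi=\ii B$ on $I$ with a real function $B$ that has no zeros. Put $R=\re(\bar\psi\tilde\psi)$. From \eqref{eqU} we obtain $R'=2\varphi'\re(\psi\tilde\psi)=0$ and $\ii B'=-2\omega B+2\varphi'R$. So $R$ and $B$ are constant and $\varphi'R=\omega B\ne0$. Thus $\varphi'$ is constant on $I$, which we excluded.

Hence $p\mapsto\dot u$ maps onto $\R^2$. By compactness, a finite-dimensional space of functions $p$ suffices for all $\omega\in[1/(2n),2n]$ and all unit vectors $u(0)$. Surjectivity persists for small $p$ in that space, and Lemma~\ref{count} gives density.
\end{proof}

We turn to high frequencies. Number the edges so that, for every $j\geq1$, the subgraph $\Gamma_j$ formed by the edges $1,\dots,j$ is connected and contains $o$. If $d=1$, we can and do arrange that the last edge carries the fixed end or lies on the cycle. Choose distinct odd primes $\ell_1,\dots,\ell_E$ and put
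\begin{equation}\label{defPsi}
n_e=2^{E-e}\ell_e,\qquad\Psi_e(\theta)=(D_e^b)^{-1}\ee^{n_e\theta J}D_e^a,
\end{equation}
where $D_e^a=\diag(\ee^{\varphi_e^a},\ee^{-\varphi_e^a})$ and $D_e^b=\diag(\ee^{\varphi_e^b},\ee^{-\varphi_e^b})$. By Proposition~\ref{smooth}(a), $\Psi(\omega h)$ is the high-frequency form of $\Phi(\omega)$ for $C^1$ strings with travel times $n_eh$ and end values $\varphi_e^a,\varphi_e^b$.

\begin{proposition}\label{base}
For almost every choice of $(\varphi_e^a,\varphi_e^b)_e\in\R^{2E}$, the following holds for all $\theta\in\R$.
\begin{itemize}
\item[\rm (a)] If $\Psi(\theta)\in\mathcal B$, then $\theta\in2^{-E}\pi\ZZ$ and $d\ge2$.
\item[\rm (b)] Let $F$ be the support of a nonzero element of $\mathcal K(\Psi(\theta))$. Let $\mathcal K_F$ be the space of silent solutions supported in $F$, and let $\mathcal S_F=\{w|_F:w\in\mathcal S(\Psi(\theta))\}$. Then $\dim\mathcal S_F>\dim\mathcal K_F$.
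\end{itemize}
\end{proposition}
\begin{proof}
Call the edge $e$ \emph{special} at $\theta$ if $\sin2n_e\theta=0$, and \emph{resonant} if $\sin n_e\theta=0$.

\emph{Step 1: silent solutions live on special edges.}
A variation of the end values gives
\begin{equation}\label{variation}
\Psi_e^{-1}\dot\Psi_e=(D_e^a)^{-1}N\bigl(\dot\varphi_e^a-\ee^{-2\ii n_e\theta}\dot\varphi_e^b\bigr)D_e^a .
\end{equation}
If $e$ is not special, the argument of $N$ runs through $\CC$. By Lemma~\ref{count}, for almost all end values there is no nonzero silent solution at any $\theta$ without special edges.

Only finitely many other $\theta$ remain modulo $2\pi$. Fix one of them. The space $\mathcal K(\Psi(\theta))$ is the kernel of a matrix that depends analytically on the end values. Outside a null set this matrix has locally constant rank, so that every silent solution $u$ extends to a smooth family of silent solutions for nearby end values. Differentiate \eqref{green} with $w=u$, and use \eqref{variation} and $JD^{-1}=DJ$. For every edge that is not special this gives
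\[
(D_e^au_e)^\top JN(c)D_e^au_e=0\qquad\text{for all }c\in\CC,
\]
and hence $u_e=0$.

On a resonant edge, $\Psi_e=\pm\diag(\gamma_e^{-1},\gamma_e)$ with $\gamma_e=\exp(\varphi_e^b-\varphi_e^a)$. Discarding another null set, we assume that
\begin{equation}\label{gain}
\prod_{e\in\mathcal C}\gamma_e^{\pm1}\ne1\qquad\text{for every cycle }\mathcal C,
\end{equation}
where the exponent indicates the direction in which $\mathcal C$ traverses $e$.

\emph{Step 2: the shape of the support.}
Let $u\ne0$ be silent for $\Psi(\theta)$, with support $F$. Suppose first that $F=\{e\}$. Some endpoint of $e$ is $o$ or meets another edge. There $v=0$ and $u$ is balanced. If $e$ is not a loop, this gives $u_e=0$. If $e$ is a loop, then $u_e=(0,g)=\Psi_eu_e$, and $|D_e^b\Psi_eu_e|=|D_e^au_e|$ gives $\gamma_e=1$, contrary to \eqref{gain}.

So at least two edges are special. The greatest common divisor of the two numbers $2n_e$ divides $2^E$, whence $\theta\in2^{-E}\pi\ZZ$. By \eqref{defPsi} there is then an index $j\ge1$ with the following properties: the edges $1,\dots,j$ are resonant, $\cos n_{j+1}\theta=0$ if $j<E$, and no further edge is special.

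The matrices $\Psi_e$ are diagonal on $\Gamma_j$ and $v(o)=0$. Therefore $v=0$ at all vertices of $\Gamma_j$. Suppose that $j+1\in F$. This edge has an end in $\Gamma_j$, and $\Psi_{j+1}$ is antidiagonal, so $v\ne0$ at its other end. That vertex lies outside $\Gamma_j$ and all its edges belong to $F$. It thus has degree one in $\Gamma$. Furthermore, a vertex of $\Gamma_j$ that has degree one in the subgraph $F$ must be a fixed end, since otherwise $v=g=0$ there. In summary:
\begin{equation}\label{leaves}
\text{every leaf of $F$ is a fixed end or the outer end of the pendant edge $j+1$.}
\end{equation}
A tree has at least two leaves. Hence every connected component of $F$ contains a cycle of resonant edges or a resonant edge with a fixed end.

This is impossible if $d=0$. If $d=1$, our numbering forces $j=E$. By \eqref{leaves}, $F$ must then be the only cycle of $\Gamma$, and following $g$ around it contradicts \eqref{gain}. This proves (a).

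\emph{Step 3: proof of (b).}
Clearly $\mathcal K_F\subset\mathcal S_F$. We construct $w\in\mathcal S(\Psi(\theta))$, supported in $\Gamma_j$ and with $v=0$ everywhere, such that $w|_F\notin\mathcal K_F$.

A path of resonant edges carries a solution with $v=0$ that is balanced at its inner vertices and unbalanced at both endpoints. By \eqref{gain}, a cycle of resonant edges carries one that is unbalanced at exactly one prescribed vertex.

Follow a path in $\Gamma_j$ from $o$ up to the first vertex $\nu$ that belongs to $F$, where possibly $\nu=o$. This path uses no edge of $F$, and $\nu$ is not a fixed end. By Step~2, $\nu$ is connected within $F\cap\Gamma_j$ to a fixed end or to a cycle. Combining the solutions just described, we obtain $w'$ supported in $F\cap\Gamma_j$ which is unbalanced at $\nu$ and balanced at every other vertex that is not a fixed end. If $\nu=o$, put $w=w'$. Otherwise add a multiple of the solution on the path from $o$ to $\nu$ that restores the balance at $\nu$. In both cases $w\in\mathcal S(\Psi(\theta))$ and $w|_F=w'\notin\mathcal K_F$.
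\end{proof}

Part (b) allows us to destroy all remaining silent solutions by a first order perturbation.

\begin{lemma}\label{chooseY}
Fix end values as in Proposition~\ref{base}. For almost every $Y\in\CC^E$, there are no $\theta,\lambda\in\R$ and $0\ne u\in\mathcal K(\Psi(\theta))$ such that
\begin{equation}\label{firstorder}
\sum_e(D_e^aw_e)^\top J\bigl(\lambda n_eJ+N(Y_e)\bigr)D_e^au_e=0\qquad\text{for all }w\in\mathcal S(\Psi(\theta)).
\end{equation}
\end{lemma}
\begin{proof}
By Proposition~\ref{base}(a), only finitely many $\theta$ modulo $2\pi$ have to be considered. Fix one of them and the support $F$ of $u$. The left-hand side of \eqref{firstorder} defines a linear functional $G(Y,\lambda,u)$ on $\mathcal S_F$. The vectors $N(Y_e)D_e^au_e$ with $e\in F$ can be prescribed arbitrarily, so $\partial_YG$ is onto. The pairs $(\lambda,u)$ with $|u|=1$ form a manifold of dimension $\dim\mathcal K_F<\dim\mathcal S_F$. The fact stated at the beginning of this section now applies.
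\end{proof}

\section{Application to exponential stability}\label{sec:main}

\begin{theorem}\label{main}
Consider a network that satisfies Assumption~\ref{ass}.
\begin{itemize}
\item[\rm (i)] Let $\rho_e,T_e\in C^1$. Then there are positive $\tilde\rho_e,\tilde T_e\in C^{1/2}$, arbitrarily close to $\rho_e,T_e$ in the $C^{1/2}$ norm, for which the network is exponentially stable. The same coefficients work for all damping constants $\sigma_\nu\ge0$ with $\sigma_o>0$. In particular, they work if $o$ carries the only damper.
\item[\rm (ii)] If $d\le1$ and $\rho_e,T_e\in C^k$ for an integer $k\ge1$, then the coefficients in {\rm (i)} can be chosen in $C^k$ and arbitrarily close to $\rho_e,T_e$ in the $C^k$ norm.
\item[\rm (iii)] If $d\ge2$ and $\rho_e,T_e\in C^\alpha$ for some $\alpha>1/2$, then the network is not exponentially stable, whatever the damping constants are.
\end{itemize}
\end{theorem}
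\begin{proof}
We change the coefficients in two ways. Replacing $(\rho_e,T_e)$ by $(c\rho_e,T_e/c)$ with a constant $c>0$ multiplies $\tau_e$ by $c$ and leaves $Z_e(\zeta)$ unchanged. Multiplying both $\rho_e$ and $T_e$ by $\ee^{2p(s)}$ adds $p$ to $\varphi_e$ and leaves the variable $s$ unchanged. If $c-1$ is small and $p$ is small in $C^{1/2}$ or $C^k$, then so is the change of the coefficients.

By the prime number theorem, for all small $h>0$ there are distinct odd primes $\ell_e$ such that $2^{E-e}\ell_eh/\tau_e$ is as close to $1$ as we wish. For (i) and (ii) we may therefore assume that $\tau_e=n_eh$, with $n_e$ as in \eqref{defPsi} and with $L:=2^Eh$ arbitrarily small.

\emph{Proof of (ii).}
Add small smooth functions to the $\varphi_e$ so that their end values are as in Proposition~\ref{base}, and then apply Lemma~\ref{low}. Now $\Phi(\omega)\notin\mathcal B$ for $\omega>0$. By Proposition~\ref{smooth}(a), the fundamental matrices are bounded and every accumulation point of $\Phi(\omega)$ is of the form $\Psi(\theta)$. Since $d\le1$, it does not belong to $\mathcal B$. Proposition~\ref{criterion} gives exponential stability.

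\emph{Proof of (i).}
Let $\chi$ be smooth with $\chi=0$ on $[0,1]$ and $\chi=1$ on $[2,\infty)$, and replace $\varphi_e(s)$ by
\[
\varphi_e(0)+\chi(s/L)\bigl(\varphi_e(s)-\varphi_e(0)\bigr).
\]
The change is $O(L)$ and has a derivative that is bounded independently of $L$. So it is $O(L^{1/2})$ in $C^{1/2}$. Next add a small smooth function, constant on $[0,L]$, so that the end values are as in Proposition~\ref{base}. We call the result $\varphi_e$ again. It is $C^1$ and constant on $[0,L]$. Choose $Y$ as in Lemma~\ref{chooseY} and put
\[
\varphi_e^\varepsilon(s)=\varphi_e(s)+W_{\varepsilon Y_e}(s/L),
\]
where $W$ is extended by zero. This does not alter the end values. By Proposition~\ref{rough}(a), $\varphi_e^\varepsilon\to\varphi_e$ in $C^{1/2}$ as $\varepsilon\to0$.

Let $U^{[Y]}$ denote the matrix $U$ of Proposition~\ref{rough}. We apply that proposition on $[0,L]$, after rescaling, and Proposition~\ref{smooth}(a) on $[L,\tau_e]$. For small $\varepsilon$, the fundamental matrices for $\varphi_e^\varepsilon$ are then bounded, and
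\begin{equation}\label{asym}
\Phi_e^\varepsilon(\omega)=(D_e^b)^{-1}\ee^{n_e\omega hJ}\,U^{[\varepsilon Y_e]}(\omega L,1)\,D_e^a+o(1),\qquad\omega\to\infty .
\end{equation}

We claim that, for all small $\varepsilon>0$, no accumulation point of $\Phi^\varepsilon(\omega)$ lies in $\mathcal B$. Otherwise there are $\varepsilon_n\to0$, $\omega_n\to\infty$ and $\tilde\Phi_n\in\mathcal B$ such that
\[
\tilde\Phi_{n,e}=(D_e^b)^{-1}\ee^{n_e\omega_nhJ}\,U^{[\varepsilon_nY_e]}(\omega_nL,1)\,D_e^a+O(\varepsilon_n^2).
\]
Take unit vectors $u_n\in\mathcal K(\tilde\Phi_n)$. Along a subsequence, $u_n\to u$ and $\omega_nh\to\theta$ modulo $2\pi$. By Proposition~\ref{rough}(b), $\tilde\Phi_n\to\Psi(\theta)$, so $0\ne u\in\mathcal K(\Psi(\theta))$. Hence $\theta\in2^{-E}\pi\ZZ$, and for large $n$ we can write
\[
\omega_nh=2^{-E}k_n\pi+\delta_n,\qquad2^{-E}k_n\pi\equiv\theta\pmod{2\pi},\qquad\delta_n\to0,
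\]
with integers $k_n\ge1$. Since $\omega_nL=k_n\pi+2^E\delta_n$, Proposition~\ref{rough}(c) gives
\[
\Psi_e(\theta)^{-1}\tilde\Phi_{n,e}-1=(D_e^a)^{-1}\bigl(\delta_nn_eJ+\varepsilon_nr_{k_n}N(Y_e)\bigr)D_e^a+O\bigl((|\delta_n|+\varepsilon_n)^2\bigr).
\]
Along a further subsequence, $(\delta_n,\varepsilon_nr_{k_n})/(|\delta_n|+\varepsilon_n)$ converges to some $(t_1,t_2)\ne(0,0)$. Insert the expansion into \eqref{green}, divide by $|\delta_n|+\varepsilon_n$ and pass to the limit. We obtain
\[
\sum_e(D_e^aw_e)^\top J\bigl(t_1n_eJ+t_2N(Y_e)\bigr)D_e^au_e=0\qquad\text{for all }w\in\mathcal S(\Psi(\theta)).
\]
If $t_2=0$, the choice $w=u$ gives $t_1\sum_en_e|D_e^au_e|^2=0$, which is impossible. If $t_2\ne0$, we get \eqref{firstorder} with $\lambda=t_1/t_2$, contrary to the choice of $Y$. This proves the claim.

Fix such an $\varepsilon$ and apply Lemma~\ref{low} with intervals $I_e\subset(L,\tau_e)$. This last smooth perturbation preserves the boundedness of the fundamental matrices and the asymptotics \eqref{asym}. All hypotheses of Proposition~\ref{criterion} now hold. The construction did not involve the damping constants, so (i) is proved.

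\emph{Proof of (iii).}
Each $\varphi_e$ is of class $C^\alpha$ as a function of $s$, where we may assume $\alpha<1$. Take $\omega_n$ from Proposition~\ref{smooth}(b). By \eqref{defU}, the matrices $\Phi_e(\omega_n,s)$ are bounded and
\[
\Phi_e(\omega_n,\tau_e)\to\Phi_e^\infty=\diag(\gamma_e^{-1},\gamma_e),\qquad\gamma_e=\sqrt{Z_e(\tau_e)/Z_e(0)} .
\]
Consider the end values $u_e=(0,g_e)$ and $\Phi_e^\infty u_e=(0,\gamma_eg_e)$. Balance at all vertices other than the fixed ends is a homogeneous linear system for the $g_e$. The number of unknowns exceeds the number of equations by $d-1\ge1$, so there is a nonzero solution. Put
\[
u_{n,e}(s)=\Phi_e(\omega_n,s)\Bigl(u_e+\frac s{\tau_e}y_{n,e}\Bigr),\qquad
y_{n,e}=\Phi_e(\omega_n,\tau_e)^{-1}\Phi_e^\infty u_e-u_e\to0 .
\]
These functions have exactly the above end values. As $v$ vanishes at every vertex, the corresponding states $x_n$ belong to $D(\bm A)$ for all damping constants. Their norms are bounded away from zero, and $u_{n,e}$ satisfies \eqref{ode} up to an error that tends to zero uniformly. Thus $(\ii\omega_n-\bm A)x_n\to0$. The component of $x_n$ in $\ker\bm A$ then tends to zero as well. So $\bm A|_{\mathcal X_0}$ does not have a bounded resolvent on $\ii\R$, and the network is not exponentially stable.
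\end{proof}

Russell's time reversal argument \cite{Russell} turns (i) into a controllability result.

\begin{corollary}
Take the coefficients from Theorem~\ref{main}{\rm (i)} and remove all dampers. Then there is $t_0>0$ such that every state in $\mathcal X_0$ can be steered to zero in time $t_0$ by one external force in $L^2(0,t_0)$ acting at $o$.
\end{corollary}
\begin{proof}
Let $\bm T$ be the semigroup with a single damper at $o$, and choose $t_0$ such that $\|\bm T(t_0)|_{\mathcal X_0}\|<1$. Let $\bm R$ be the unitary operator on $\mathcal X_0$ that reverses all velocities. For $y\in\mathcal X_0$, both terms in
\[
x(t)=\bm T(t)y-\bm R\bm T(t_0-t)\bm R\bm T(t_0)y
\]
solve the undamped system with a force at $o$, which lies in $L^2$ by \eqref{balance}. We have $x(t_0)=0$ and $x(0)=(1-(\bm R\bm T(t_0))^2)y$, and the last operator is invertible on $\mathcal X_0$.
\end{proof}

\begin{remark}
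Inserting undamped vertices of degree two does not change $d$. So {\rm (iii)} also holds for piecewise $C^\alpha$ coefficients with finitely many jumps. Moreover, {\rm (iii)} shows that for $d\ge2$ the stability in {\rm (i)} is necessarily fragile, since any smoothing of the coefficients destroys it. The theorem asserts that suitable $C^{1/2}$ coefficients exist. It does not describe all of them and gives no lower bound for the decay rate.
\end{remark}

\section{Application to a ring and a star}\label{sec:examples}

\paragraph{A ring with smooth coefficients.}
Join the two ends of one string at a damper, so that $d=1$. If the string is homogeneous, infinitely many modes have a node at the damper and never decay. Suppose instead that the coefficients are $C^1$ and that $Z$ is monotone and not constant on $[a,b]$. A silent solution has $v=0$ and the same value of $g$ at both ends. By \eqref{ode},
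\[
(Z^2v^2+g^2)'=(Z^2)'v^2,
\]
so $\int(Z^2)'v^2\dd s=0$. For $\omega>0$, the zeros of $v$ are isolated unless $u=0$. Hence $\Phi(\omega)\notin\mathcal B$. An accumulation point of $\Phi(\omega)$ has the form $D(\tau)^{-1}\ee^{\theta J}D(0)$. It cannot fix the vector $(0,1)$, because $Z(0)\ne Z(\tau)$. By Proposition~\ref{criterion}, the ring is exponentially stable for every travel time.

\paragraph{A star with two fixed ends.}
The four-string network in \cite{GR} has $d=1$. If one of its two dampers is replaced by a fixed end, then $d=2$, and by Theorem~\ref{main}(iii) no $C^1$ coefficients make it exponentially stable. The simplest network of this kind is a star of three strings on $[0,1]$, in which strings $1$ and $2$ have fixed outer ends and string $3$ ends at the damper. Let string $3$ have arbitrary positive $C^1$ coefficients, and put
\[
\rho_1=T_1=1,\qquad
\rho_2(\zeta)=T_2(\zeta)=\exp\Bigl(\frac{2\varepsilon}\pi\sum_{k\ge1}r_k\frac{\cos2\pi k\zeta-1}k\Bigr).
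\]
Then $\tau_1=\tau_2=1$ and $\varphi_2=W_{\ii\varepsilon}$. A nonzero silent solution vanishes on string $3$. It is therefore nonzero on both other strings, with $v=0$ at all their ends. So on $\mathcal B$ the upper right entries of $\Phi_1$ and $\Phi_2$ both vanish. The first entry is $-\sin\omega$. For $\omega=k\pi+\delta$ with $k\ge1$, Proposition~\ref{rough}(c) shows that the second one is
\[
-\sin\omega+(-1)^kr_k\varepsilon+O(\varepsilon|\delta|+\varepsilon^2).
\]
For small fixed $\varepsilon>0$, the two entries have no common zero with $\omega>0$, and they cannot tend to zero together as $\omega\to\infty$. By Proposition~\ref{criterion}, the star is exponentially stable.

\section{Conclusion}\label{sec:conclusion}

A finite connected string network with a damper admits exponentially stabilizing coefficients in $C^\alpha$ if and only if $\alpha\le1/2$ or the number of independent cycles plus the number of fixed ends is at most one. The classical topological obstruction to stabilization is thus a consequence of the regularity of the material. It remains open how the best achievable decay rate depends on the size of the network, and whether the same threshold governs networks of pH systems with several wave speeds per edge, such as Timoshenko beams.

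\begin{thebibliography}{99}
\bibitem{ADJL} K.~Ammari, A.~Duca, R.~Joly and K.~Le Balc'h. The graph geometric control condition. arXiv:2503.18864, 2025.
\bibitem{AI} S.~A.~Avdonin and S.~A.~Ivanov. \emph{Families of Exponentials}. Cambridge University Press, 1995.
\bibitem{BL} G.~Berkolaiko and W.~Liu. Simplicity of eigenvalues and non-vanishing of eigenfunctions of a quantum graph. \emph{J. Math. Anal. Appl.} 445, 2017.
\bibitem{CZ} C.~Castro and E.~Zuazua. Concentration and lack of observability of waves in highly heterogeneous media. \emph{Arch. Ration. Mech. Anal.} 164, 2002.
\bibitem{DZ} R.~D\'ager and E.~Zuazua. \emph{Wave Propagation, Observation and Control in 1-d Flexible Multi-Structures}. Springer, 2006.
\bibitem{EN} K.-J.~Engel and R.~Nagel. \emph{One-Parameter Semigroups for Linear Evolution Equations}. Springer, 2000.
\bibitem{GR} H.~Gernandt and M.~Roschkowski. Two energy methods for distributed port-Hamiltonian systems and their application to stability analysis. arXiv:2511.23336, 2025.
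\bibitem{JZ} B.~Jacob and H.~Zwart. \emph{Linear Port-Hamiltonian Systems on Infinite-dimensional Spaces}. Birkh\"auser, 2012.
\bibitem{KW} H.~Kuettler and M.~Waurick. Exponential stability of port-Hamiltonian systems with unstructured, measurable Hamiltonian densities. arXiv:2610.41326, 2026.
\bibitem{LLS} J.~E.~Lagnese, G.~Leugering and E.~J.~P.~G.~Schmidt. \emph{Modeling, Analysis and Control of Dynamic Elastic Multi-Link Structures}. Birkh\"auser, 1994.
\bibitem{Lyons} T.~J.~Lyons. Differential equations driven by rough signals. \emph{Rev. Mat. Iberoamericana} 14, 1998.
\bibitem{MS} C.~Mauduit and A.~S\'ark\"ozy. On finite pseudorandom binary sequences II. \emph{J. Number Theory} 73, 1998.
\bibitem{Rudin} W.~Rudin. Some theorems on Fourier coefficients. \emph{Proc. Amer. Math. Soc.} 10, 1959.
\bibitem{Russell} D.~L.~Russell. Controllability and stabilizability theory for linear partial differential equations: recent progress and open questions. \emph{SIAM Rev.} 20, 1978.
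\bibitem{Schmid} J.~Schmid. Stabilization of port-Hamiltonian systems with discontinuous energy densities. arXiv:1809.00857, 2018.
\bibitem{Schmidt} E.~J.~P.~G.~Schmidt. On the modelling and exact controllability of networks of vibrating strings. \emph{SIAM J. Control Optim.} 30, 1992.
\bibitem{TW} S.~Trostorff and M.~Waurick. Characterisation for exponential stability of port-Hamiltonian systems. arXiv:2201.10367, 2022.
\bibitem{Uhlenbeck} K.~Uhlenbeck. Generic properties of eigenfunctions. \emph{Amer. J. Math.} 98, 1976.
\bibitem{VZGM} J.~A.~Villegas, H.~Zwart, Y.~Le Gorrec and B.~Maschke. Exponential stability of a class of boundary control systems. \emph{IEEE Trans. Automat. Control} 54, 2009.
\end{thebibliography}

\end{document}
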